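# Actor–Critic Learning Can Destabilize Risk-Constrained LQR: Sharp Moment and Joint-Spectral-Radius Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the actor–critic algorithm of Li and Malikopoulos for the risk-constrained linear quadratic regulator. It projects the policy, but not the critic, onto a compact convex set of stabilizing policies, and it was stated to converge almost surely under a fourth-moment assumption. We consider power-law stepsizes, with critic steps of order $t^{-a}$. We give an open-loop stable plant on which the average cost tends to infinity with probability one under Student noise with $p\in(4,4/a)$ degrees of freedom. We also realize every convex body of stable matrices with joint spectral radius above one as the closed-loop set of a plant with added inputs. On that plant, even under Gaussian noise, the state grows with positive probability at a rate arbitrarily close to the joint spectral radius. Conversely, suppose the noise has a density and a finite moment of order above $4/a$. Then the loop is stable with probability tending to one as the stepsize offset grows, and with probability one if the joint spectral radius is below one.

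**Index Terms—** Risk-constrained LQR, actor–critic algorithm, joint spectral radius, heavy-tailed noise.

## I. INTRODUCTION

The risk-constrained linear quadratic regulator (RC-LQR) limits the predictive variance of the state penalty [2]. It is intended for disturbances with rare large values, and it requires only four moments of the noise. Primal–dual policy gradient methods solve it with high probability [3]. Li and Malikopoulos [1] proposed an online actor–critic algorithm and stated a stronger guarantee: almost sure convergence, still under four moments.

As is customary for actor–critic methods [4], their actor is projected onto a compact convex set, here a set of stabilizing policies. Fast switching among stable matrices can be unstable [5], whereas slow variation is safe [6]. Since the actor stepsize vanishes, slow variation appears automatic. However, the actor step is proportional to the critic, the critic update is quartic in the state, and the state depends on the actor. We show that this loop can sustain fast switching forever.

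Bursting in adaptive control is an early example of instability caused by adaptation [7]. In stochastic approximation, the counterexamples in [8], [9] concern moments of an iterate driven by an exogenous Markov chain. Nguyen et al. [10] show that, for martingale noise with $q$ moments and steps $t^{-a}$, the condition $aq>1$ is sharp for almost sure convergence. This suggests the exponent $4/a$ for a quartic update, but does not address the plant. On the positive side, the two-time-scale stability theorem of [11] assumes an exogenous chain, the lock-in bounds of [12] assume a compact state space, and the LQR analysis of [13] uses stationary samples. The joint spectral radius has been used to certify Q-learning, where it can be conservative because the recursion need not generate the worst switching sequence [14].

In this paper, we locate two thresholds that limit closed-loop guarantees for the algorithm of [1] with power-law stepsizes. **(1)** We give an explicit five-state plant that satisfies every assumption of [1] and has *infinite average cost almost surely* under Student noise with $p\in(4,4/a)$ degrees of freedom. This interval is nonempty for every power-law schedule allowed in [1]. **(2)** We show that the actor can be as harmful as an adversary. For every convex body of stable matrices with joint spectral radius above one, we construct a plant on which the algorithm nearly attains that growth rate with positive probability, whatever the noise law. **(3)** For noise with a density and a finite moment of order above $4/a$, we prove stability with high probability. It holds almost surely if the joint spectral radius is below one. Thus $4/a$ is the sharp moment threshold for a high-probability guarantee, and one is the sharp joint-spectral-radius threshold for an almost sure guarantee.

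Section II collects known tools, and Section III describes the problem and the algorithm. Section IV develops the divergence mechanism. Section V proves the three theorems, Section VI gives examples, and Section VII concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius product and norm. The map $\operatorname{svec}$ is the isometric vectorization of symmetric matrices, $\Gamma$ is Euclidean projection, and $e_i$ is a coordinate vector. A matrix is stable if its spectral radius $\rho$ is below one. A convex body is a compact convex set with nonempty interior. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $c\le f/g\le C$.

## II. PRELIMINARIES

The joint spectral radius of a compact set $\mathcal M$ of square matrices is
$$\hat\rho(\mathcal M)=\lim_{N\to\infty}\ \max_{M_j\in\mathcal M}\|M_{N-1}\cdots M_0\|^{1/N}.$$
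By the Berger–Wang theorem [15], it equals the supremum of $\rho(M_{N-1}\cdots M_0)^{1/N}$ over all finite products.

**Lemma 1** ([5], [6]). *Let $\mathcal M$ be a compact set of stable matrices. There are $d_0>0$, $C$ and $\rho_0\in(0,1)$ such that $\|M_{N-1}\cdots M_0\|\le C\rho_0^N$ whenever $M_j\in\mathcal M$ and $\|M_{j+1}-M_j\|\le d_0$. If $\hat\rho(\mathcal M)<1$, one may take $d_0=\infty$.*

We also use a qualitative form of the multivariate Remez inequality.

**Lemma 2** ([16]). *Fix a cube $\Omega\subset\mathbb R^d$, a bounded set $\Omega_1\subset\mathbb R^d$, a degree bound and $c_0>0$. There is $C$ with the following property. If a polynomial $f$ within the degree bound satisfies $|f|\le1$ on a subset of $\Omega$ of measure at least $c_0$, then $|f|\le C$ on $\Omega_1$.*

## III. PROBLEM FORMULATION

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=-K_tx_t+b_t+\sigma\eta_t,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $\sigma>0$. The $\eta_t$ are independent standard Gaussian vectors.

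**Assumption 1.** The $w_t$ are i.i.d. and independent of $\{\eta_t\}$, with covariance $W\succ0$ and $\mathbb E\|w_t\|^4<\infty$. The weights satisfy $Q,R\succ0$.

With $\tilde w=w_0-\mathbb Ew_0$, put
$$\varphi(x)=4x^\top QWQx+4x^\top Q\,\mathbb E[\tilde w\tilde w^\top Q\tilde w].$$
For a stabilizing policy $X=[K,b]$, let $\mathcal J(X)$ and $\mathcal J_c(X)$ be the stationary means of $x^\top Qx+u^\top Ru$ and $\varphi(x)$. The RC-LQR problem is to minimize $\mathcal J$ subject to $\mathcal J_c\le\bar\iota$ [1], [2]. Its Lagrangian $\mathcal L(X,\mu)$ is the stationary mean of
$$c_\mu(z)=x^\top Qx+u^\top Ru+\mu(\varphi(x)-\bar\iota),\qquad z=(x,u).$$

The critic has features $\psi(z)=(\operatorname{svec}zz^\top,2z)$ and parameter $\vartheta=(\operatorname{svec}\Upsilon,\ell)$, where $\ell=(\ell^x,\ell^u)$. Note that
$$\psi(z)^\top\psi(z')=(z^\top z')^2+4z^\top z'.\tag{1}$$
Write $\psi_t=\psi(z_t)$, $\Delta_t=\psi_{t+1}-\psi_t$, $\bar x_t=(x_t,-1)$ and
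$$H(\vartheta,X)=[\Upsilon^{uu}K-\Upsilon^{ux},\ \Upsilon^{uu}b+\ell^u].$$
The algorithm of [1] is
$$\begin{aligned}
\delta_t&=c_{\mu_t}(z_t)-\hat{\mathcal L}_t+\Delta_t^\top\vartheta_t,\qquad
\vartheta_{t+1}=\vartheta_t+\alpha_t\delta_t\psi_t,\\
(\hat{\mathcal L},\hat{\mathcal J},\hat\Phi)_{t+1}&=(1-\alpha_t)(\hat{\mathcal L},\hat{\mathcal J},\hat\Phi)_t+\alpha_t\big(c_{\mu_t}(z_t),\varphi(x_t),\bar x_t\bar x_t^\top\big),\\
X_{t+1}&=\Gamma_{\mathcal X}\big[X_t-\beta_tH(\vartheta_t,X_t)\hat\Phi_t\big],\\
\mu_{t+1}&=\max\{0,\mu_t+\gamma_t(\hat{\mathcal J}_t-\bar\iota)\}.
\end{aligned}\tag{2}$$
The initial values are deterministic and arbitrary, subject to $X_0\in\mathcal X$, $\mu_0\ge0$ and $\hat\Phi_0\succeq0$.

**Assumption 2.** The set $\mathcal X$ is compact and convex, and every matrix in $\mathcal M_{\mathcal X}=\{A-BK:[K,b]\in\mathcal X\}$ is stable.

**Assumption 3.** The stepsizes are
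$$\alpha_t=\bar\alpha(t+t_0)^{-a},\quad \beta_t=\bar\beta(t+t_0)^{-a'},\quad \gamma_t=\bar\gamma(t+t_0)^{-a''},$$
where $\frac12<a<a'<a''\le1$, $t_0\ge1$, $\bar\alpha,\bar\beta\in(0,1]$ and $\bar\gamma\in[0,1]$.

These assumptions hold throughout. We call an instance *regular* if Slater's condition holds and an optimal policy lies in the relative interior of $\mathcal X$, with active constraint and multiplier one. A regular instance with $\bar\gamma>0$ meets all hypotheses of [1]. The choice $\bar\gamma=0$ is the fixed-multiplier setting of [1, Theorem 2].

*Remark 1.* We have corrected two slips in [1]. The sign of $\ell^u$ follows the proof of its Lemma 5, and the sample fed to $\hat{\mathcal J}$ follows its definition of $\mathcal J_c$. The divergence proofs apply equally to the printed formulas.

Set $\xi_t=(w_{t-1},\eta_t)$, with $w_{-1}=0$, and let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_t$. Then $z_t$, $\vartheta_t$ and $X_{t+1}$ are $\mathcal F_t$-measurable. Let $\hat\Phi^{xx}$ be the leading $n\times n$ block of $\hat\Phi$, and put $V_t=1+\mu_t+|\hat{\mathcal L}_t|+|\hat{\mathcal J}_t|$.

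## IV. A DIVERGENCE MECHANISM

When $\alpha_t\|z_t\|^4$ is large, a critic update can overwhelm all earlier ones. The actor then jumps to an extreme policy determined by a recent state. We first give conditions under which these jumps sustain themselves, and then show that one shock can start them.

### A. Supporting Results

Call the noise *standard* if it is symmetric and $W=I$.

**Lemma 3.** *Let the noise be standard and let $M_*=A-BK^*$ be stable. Suppose $P,R,Q_*\succ0$ satisfy*
$$RK^*=B^\top PM_*,\qquad Q_*=P-A^\top PM_*.$$
*Suppose also that some stabilizing gain has stationary state covariance $\Sigma\preceq\Sigma_{K^*}$ with $\Sigma\ne\Sigma_{K^*}$. Then there are $Q\succ0$ and $\bar\iota$ for which Slater's condition holds and $[K^*,0]$ is optimal, with active constraint and multiplier one.*

*Proof:* Solve $Q+4Q^2=Q_*$ and set $\bar\iota=\mathcal J_c([K^*,0])$. Up to a constant, $\mathcal L(\cdot,1)$ is the LQR cost with weights $Q_*,R$. The displayed identities are its Riccati equations. Hence $[K^*,0]$ minimizes it and meets the constraint with equality. The other gain is strictly feasible because its constraint value is $4\operatorname{tr}(Q^2\Sigma)$. $\square$

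Suppose now that $\mathcal X=\mathcal K\times\mathcal B$. Consider gains $F_j\in\mathcal K$, signs $s_j=\pm1$, and vectors satisfying
$$\lambda y_{j+1}=(A-BF_j)y_j,\qquad \zeta_j=(y_j,-F_jy_j),\qquad j\ge0.$$
We call this sequence a *runaway* of rate $\lambda>1$, with positive constants $\kappa,\theta,\nu$, if the following hold for all $i,j$.

- **(R1)** $\kappa\le\|y_j\|\le1/\kappa$ and $\|(A-BF_{j+i-1})\cdots(A-BF_j)\|\le\lambda^i/\kappa$.
- **(R2)** $s_js_{j+1}\big[\lambda^2(\zeta_{j+2}^\top\zeta_j)^2-(\zeta_{j+1}^\top\zeta_j)^2\big]\ge\nu$.
- **(R3)** If $K\in\mathcal K$, $0\preceq\Phi\preceq I$ and $y_j^\top\Phi y_j\ge\theta$, then
$$s_j\big\langle F_jy_jy_j^\top(I+F_j^\top F_{j+1})\Phi,\ K-F_{j+2}\big\rangle\ge\nu\|K-F_{j+2}\|_F.$$

These conditions govern the plant, the critic and the actor, respectively.

**Lemma 4.** *Given $\lambda,\kappa$ and $h\ge1$, there is $\theta>0$, depending only on these three numbers, with the following property. Fix $\nu>0$ and let $\epsilon>0$ be sufficiently small. Suppose that, for some time $t$, some $r>0$ and some runaway with these constants:*

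- **(C1)** *$K_{t+1}=F_1$, and $\|z_{t+j}-r\lambda^j\zeta_j\|\le\epsilon r$ for $j=0,1$.*
- **(C2)** *$\alpha_tr^4\ge\epsilon^{-8}$ and $s_0\alpha_t\delta_tr^2\ge\epsilon^{-1}\big[\|\vartheta_t\|+V_t+r^2+(\alpha_t\beta_t)^{-1}\big]$.*
- **(C3)** *Either $\mathcal B=\{0\}$ and $h\hat\Phi_t^{xx}\succeq\|\hat\Phi_t\|I$, or $\|\hat\Phi_t\|+\epsilon^{-2}\le h\alpha_tr^2$.*

*Then $\|x_T\|^{1/T}\to\lambda$ with conditional probability at least $1/2$ given $\mathcal F_{t+1}$.*

*Proof:* Constants below are independent of $t,r,j,\epsilon$ and of the particular runaway. Work on the event
$$\sum_{j\ge2}\lambda^{-j}(1+\|\xi_{t+j}\|)\le1/\epsilon.$$
It is independent of $\mathcal F_{t+1}$ and has probability at least $1/2$ by Markov's inequality. Put $r_j=r\lambda^j$ and note that $r\ge\epsilon^{-2}$. By (C1), (R1) and variation of constants,
$$z_{t+j}=r_j[\zeta_j+O(\epsilon)]\quad\text{provided }K_{t+i}=F_i\text{ for }1\le i\le j.\tag{3}$$

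Let $D_j=s_j\alpha_{t+j}\delta_{t+j}r_j^2$. We prove by induction that
$$K_{t+i}=F_i\ \ (1\le i\le j+1),\qquad D_j\ge\lambda^{2j}D_0,\qquad\|\vartheta_{t+j}\|\le\epsilon D_j.\tag{4}$$
The case $j=0$ is assumed. We repeatedly use $\alpha_{s+i}\ge\alpha_s/(1+i)$ and the same bound for $\beta$. Given (4),
$$\vartheta_{t+j+1}=s_jD_j\big[(\operatorname{svec}\zeta_j\zeta_j^\top,0)+O(\epsilon)\big].\tag{5}$$

*The matrix $\hat\Phi=\hat\Phi_{t+j+1}$.* It is the sum of a multiple of $\hat\Phi_t$, with coefficient in $[0,1]$, and the contribution of $x_t,\dots,x_{t+j}$. By (3), this contribution has norm at most $C_0\alpha_{t+j}r_j^2$, where $C_0=4\kappa^{-2}\sum_{i\ge0}(1+i)\lambda^{-2i}$. Its quadratic form at $(y_j,0)$ is at least $\kappa^4\alpha_{t+j}r_j^2/4$.

In the first case of (C3), the form of $\hat\Phi_t$ at $(y_j,0)$ is at least $\kappa^2\|\hat\Phi_t\|/h$. In the second, $\|\hat\Phi_t\|\le hC_0\alpha_{t+j}r_j^2$. In both cases $\Phi=\hat\Phi^{xx}/\|\hat\Phi\|$ satisfies $y_j^\top\Phi y_j\ge\theta$ for some $\theta=\theta(\lambda,\kappa,h)>0$.

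*The actor.* The gain block of the step subtracted from $X_{t+j+1}$ is
$$\beta_{t+j+1}D_j\|\hat\Phi\|\,\big[s_jF_jy_jy_j^\top(I+F_j^\top F_{j+1})\Phi+O(\epsilon)\big].\tag{6}$$
To justify (6), we must bound the contribution of the last column of $H$. If $\mathcal B=\{0\}$, that column is $O(\epsilon D_j)$. In the second case of (C3), it is $O(D_j)$ and multiplies the last row of $\hat\Phi$. The last diagonal entry of $\hat\Phi\succeq0$ is bounded, so this row has norm at most $C\|\hat\Phi\|^{1/2}\le C\epsilon\|\hat\Phi\|$.

The scalar in front of (6) is at least $c\alpha_t\beta_tD_0\ge c/\epsilon$. By (R3), the gain $Y$ before projection therefore satisfies
$$\langle Y-F_{j+2},K-F_{j+2}\rangle\le(C-c/\epsilon)\|K-F_{j+2}\|_F\le0$$
for all $K\in\mathcal K$. Hence $K_{t+j+2}=F_{j+2}$.

*The critic.* For $i\le j+1$, (2) and (3) give $|\hat{\mathcal J}_{t+i}|\le V_t+Cr_i^2$ and $1+\mu_{t+i}\le C\lambda^{2i}(V_t+r^2)$. So the cost sample and $\hat{\mathcal L}$ at time $t+j+1$ are $O(\epsilon D_jr_j^2)$. From (3) and (5),
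$$\delta_{t+j+1}=s_jD_jr_{j+1}^2\big[\lambda^2(\zeta_{j+2}^\top\zeta_j)^2-(\zeta_{j+1}^\top\zeta_j)^2+O(\epsilon)\big].$$
By (R2), $D_{j+1}\ge\frac\nu2\alpha_{t+j+1}r_{j+1}^4D_j\ge c\epsilon^{-8}D_j$. Since $\|\vartheta_{t+j+1}\|\le CD_j$, this proves (4) for $j+1$. The conclusion follows from (3). $\square$

### B. A Five-State Plant

Let $U$ be the planar rotation by $\pi/4$, let $S=[I_4,0]\in\mathbb R^{4\times5}$, and define
$$\begin{gathered}
A_0=\frac1{20}\begin{bmatrix}5&25\\-1&5\end{bmatrix},\qquad B_0=\frac1{20}\begin{bmatrix}0&1\\-1&0\end{bmatrix},\\
A=\begin{bmatrix}U\otimes A_0&0\\0&1/2\end{bmatrix},\quad B=\begin{bmatrix}U\otimes B_0\\0\end{bmatrix},\quad\mathcal X=\{[kS,0]:1\le k\le25\}.
\end{gathered}\tag{7}$$
The actor tunes a single proportional gain. The closed loop is $\operatorname{diag}(U\otimes M(k),1/2)$, where
$$M(k)=\frac1{20}\begin{bmatrix}5&25-k\\k-1&5\end{bmatrix},\qquad\rho(M(k))=\frac{5+\sqrt{(25-k)(k-1)}}{20}\le\frac{17}{20}.$$
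The open loop is also stable, with $\rho(A)=1/2$.

**Lemma 5.** *Let $y_0=(e\otimes v,0)$, where $e,v\in\mathbb R^2$ are unit vectors and $v$ is entrywise nonnegative. Choose any $k_0,k_1\in[1,25]$ and $s_0=\pm1$. Put $s_j=(-1)^js_0$ and $F_j=k_jS$, with $k_{j+2}=1$ if $s_j=1$ and $k_{j+2}=25$ otherwise. For every $\theta>0$ this is a runaway of rate $5/4$. The constant $\kappa$ is absolute, and $\nu$ depends only on $\theta$.*

*Proof:* We have $M(25)=M(1)^\top$ and $\|M(1)\|=5/4$, so $\|M(k)\|\le5/4$ by convexity. Write $y_j=(U^je\otimes v_j,0)$. Then $v_j\ge0$ and $v_{j+1}\ge v_j/5$ entrywise.

From $j=2$ on, the two-step product is $M(1)M(1)^\top$ or $M(1)^\top M(1)$. Each is symmetric with positive entries and top eigenvalue $(5/4)^2$. Its positive unit eigenvector has inner product at least $c$ with $v_2$. This proves (R1).

Next,
$$\zeta_i^\top\zeta_j=(1+k_ik_j)\cos\big((i-j)\pi/4\big)\,v_i^\top v_j.\tag{8}$$
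This vanishes for $i=j+2$ and is bounded away from zero for $i=j+1$, which gives (R2). For $K=kS$, the left side of (R3) is
$$s_j(k-k_{j+2})k_j(1+k_jk_{j+1})\,y_j^\top\Phi y_j\ge2\theta|k-k_{j+2}|=\theta\|K-F_{j+2}\|_F.\qquad\square$$

Call a time $t$ *$h$-calm* if $\|z_t\|$, $\|\hat\Phi_t\|$ and $|\hat{\mathcal J}_t|$ are at most $h$, and $\hat\Phi^{xx}_t\succeq I/h$. No bound is imposed on the critic or the multiplier.

**Lemma 6.** *For (7), fix $h\ge1$ and $a_0\in(a/4,a/3)$, and put $r=t^{a_0}$. There are an integer $n_2$ and $c>0$ such that the following holds at all sufficiently large $h$-calm times $t$, uniformly in the history. The hypotheses of Lemma 4 hold at time $t+n_2$, with rate $5/4$, for a set of vectors*
$$\omega=(w_t/r,\eta_{t+1},\xi_{t+2},\dots,\xi_{t+n_2+1})$$
*that has Lebesgue measure at least $c$ and whose entries lie in $[-2,2]$.*

The difficulty is that the actor's response to a shock might cancel the growth of the critic. We exclude this by evaluating a polynomial at a shock in the fifth coordinate, which the actor cannot influence.

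*Proof:* Put $\Lambda=\alpha_tr^4$. It grows as a positive power of $t$, while $\alpha_tr^3\to0$. Choose integers $n_1<n_2$ with
$$r^{-2}\Lambda^{(n_1-1)/2}\to\infty,\qquad t^{-2}\Lambda^{n_2-n_1}\to\infty.$$
Take $\epsilon$ from Lemmas 4 and 5, with $2h^2$ in place of $h$. Let $\Omega$ be the cube of half-side $\epsilon_1$ centered at $(e_1,0,\dots,0)$, where $\epsilon_1$ is small in terms of $\epsilon$ and $n_2$. All estimates are uniform in the history as $t\to\infty$.

*Step 1: polynomial extension.* At each step, the projection of $k$ has three branches and that of $\mu$ has two. Some sequence of branches is therefore followed on a set $\Omega'\subset\Omega$ of measure at least $c$.

Run (2) with these fixed branches for every $\omega$. All variables become polynomials in $\omega$ of bounded degree, and they agree with the true variables on $\Omega'$. On $\Omega'$, the gains are bounded and $\mu_{t+i}-\mu_t=O(\alpha_t)$. By Lemma 2, the extensions obey such bounds on every fixed bounded set.

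*Step 2: a test point.* Regard $e_5$ as a vector in the state–input space, and define
$$\Psi(\tilde r,\chi,\chi')=c_{\mu_t}(\tilde re_5+\chi)-\hat{\mathcal L}_t+\vartheta_t^\top\big[\psi(\tilde re_5/2+\chi')-\psi(\tilde re_5+\chi)\big].$$
Let $Z$ be the maximum of $|\Psi|$ over $0\le\tilde r\le r$ and $\|\chi\|,\|\chi'\|\le1$. The coefficients of $\Psi$ in the variables $(\tilde r/r,\chi,\chi')$ are $O(Z)$.

The terms containing $\chi'$ bound $\vartheta_t$ and $r\Upsilon_te_5$. The terms quadratic in $\chi$ then bound $1+\mu_t$, and the constant term bounds $\hat{\mathcal L}_t$. Thus
$$\|\vartheta_t\|+r\|\Upsilon_te_5\|+V_t\le CZ.\tag{9}$$
By equivalence of norms, there are $\tilde r\in[r/2,r]$ and $\chi_1,\chi_2$ in the unit ball with $|\Psi(\tilde r,\chi_1,\chi_2)|\ge cZ$. Put $\chi_i=0$ for $i\ge3$.

In the extended recursion, choose the noise successively so that
$$z_{t+i}=2^{1-i}\tilde re_5+\chi_i,\qquad i\ge1.$$
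The fifth state halves by itself and is not fed back. Each gain depends only on earlier noise and is bounded by Step 1. Hence the required $\omega$ lies in a fixed bounded set.

At this point, (9) gives $\delta_t=O(rZ)$. The update at time $t$ therefore changes later TD errors by $O(\alpha_tr^3Z)=o(Z)$. The changes in $\mu$ and $\hat{\mathcal L}$ contribute $O(\alpha_tr^2V_t)=o(Z)$. Consequently
$$\delta_{t+i}=\Psi(2^{1-i}\tilde r,\chi_i,\chi_{i+1})+o(Z)+\sum_{j=1}^{i-1}\big(\alpha_{t+j}\psi_{t+j}^\top\Delta_{t+i}\big)\delta_{t+j}.$$
By (1), each coefficient in the sum has magnitude $\asymp\Lambda$. Induction gives $|\delta_{t+i}|\asymp\Lambda^{i-1}Z$ at the test point. Lemma 2 and (9) now imply that
$$|\delta_{t+n_1}|\ge c\Lambda^{n_1-1}(\|\vartheta_t\|+V_t)\tag{10}$$
on a subset $\Omega''\subset\Omega'$ with at least half the measure of $\Omega'$.

*Step 3: the true trajectory.* Let $\omega\in\Omega''$. Put $\tilde y_1=e_1$ and $\tilde y_{i+1}=(A-BK_{t+i})\tilde y_i$. Then $\|\tilde y_i\|\ge4^{1-i}$. For large $t$,
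$$z_{t+i}=r\big[(\tilde y_i,-K_{t+i}\tilde y_i)+O(\epsilon_1)\big],\qquad1\le i\le n_2+1,\tag{11}$$
where the implied constant depends only on $n_2$. The computation (8) holds for any gains in $[1,25]$. With (1) and small $\epsilon_1$, it gives
$$-\psi_{t+i}^\top\Delta_{t+i+1}\asymp r^4,\qquad1\le i<n_2.\tag{12}$$

Put $N_i=\|\vartheta_{t+i}\|+V_t$ and $\tilde D_i=\alpha_{t+i}|\delta_{t+i}|r^2$. From (2) we have $V_{t+i}\le CV_t$, $|\delta_{t+i}|\le Cr^2N_i$ and $N_1\le2N_0$. By (10), $N_{n_1}\ge\Lambda^{(n_1-1)/2}N_1$. So some $1\le i<n_1$ has $N_{i+1}\ge\Lambda^{1/2}N_i$, which forces $N_i=o(\tilde D_i)$. Now
$$\delta_{t+i+1}=\alpha_{t+i}\delta_{t+i}\psi_{t+i}^\top\Delta_{t+i+1}+O(r^2N_i).$$
By (12), $\tilde D_{i+1}\asymp\Lambda\tilde D_i$, and hence $N_{i+1}=o(\tilde D_{i+1})$. Iterating gives $N_{n_2}+t^2=o(\tilde D_{n_2})$.

Use the runaway of Lemma 5 with
$$y_0=\tilde y_{n_2}/\|\tilde y_{n_2}\|,\quad F_0=K_{t+n_2},\quad F_1=K_{t+n_2+1},\quad s_0=\operatorname{sign}\delta_{t+n_2},$$
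at scale $r\|\tilde y_{n_2}\|$. Equation (11) gives (C1), and the last estimate gives (C2). The first case of (C3) holds because $\hat\Phi_{t+n_2}=\hat\Phi_t+o(1)$. $\square$

## V. THEORETICAL RESULTS

We begin with failure almost surely.

**Theorem 1.** *Consider (2) on the plant (7) under Assumptions 1–3.*

1. *For every standard noise, there are $Q,R,\bar\iota$ that make the instance regular.*
2. *If the noise has a positive continuous density, then $\mathbb P(\|x_t\|^{1/t}\to5/4)>0$.*
3. *If the noise has a density bounded below by $c(1+\|w\|)^{-5-p}$ for some $4<p<4/a$, then*
$$\frac1T\sum_{t<T}\|x_t\|^2\to\infty\qquad\text{a.s.}$$

*Parts 2 and 3 hold for all weights, risk budgets and initial values.*

*Proof:* For part 1, take $K^*=2S$ and
$$P_0=400\begin{bmatrix}4&-5\\-5&20\end{bmatrix},\quad R_0=\frac12\begin{bmatrix}5&15\\15&67\end{bmatrix},\quad Q_0=\begin{bmatrix}1520&-2350\\-2350&6400\end{bmatrix}.$$
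These matrices are positive definite, with $2R_0=B_0^\top P_0M(2)$ and $Q_0=P_0-A_0^\top P_0M(2)$. Apply Lemma 3 with
$$P=\operatorname{diag}(I_2\otimes P_0,4),\quad R=I_2\otimes R_0,\quad Q_*=\operatorname{diag}(I_2\otimes Q_0,3).$$
The gain $[I_2\otimes B_0^{-1}A_0,0]$ annihilates the first closed-loop block and has the required smaller covariance.

Let $\mathcal D=\{\|x_t\|^{1/t}\to5/4\}$. For part 2, fix a large $t$. With positive probability, $\|u_0\|\le1$ and each $z_i$, $1\le i\le t$, is within $1/100$ of $e_{1+(i\bmod5)}$. Then $\hat\Phi^{xx}_t\succeq I/10$, and $t$ is $h$-calm for an $h$ independent of $t$. Lemmas 6 and 4 give $\mathbb P(\mathcal D)>0$.

For part 3, choose $a/4<a_0<\min\{a/3,1/p\}$. Let $\mathcal E_t=\{\mathbb P(\mathcal D\mid\mathcal F_t)\ge1/2\}$. The density of $\omega$ is at least $cr^{-p}$ on the set given by Lemma 6. At all large $h$-calm times, therefore,
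$$\mathbb P(\mathcal E_{t+n_2+1}\mid\mathcal F_t)\ge ct^{-a_0p}.\tag{13}$$

We next bound $\hat\Phi^{xx}_t$ from below. The density bound gives $c_1>0$ such that
$$\mathbb E\big[\min\{(v^\top x_t)^2,1\}\mid\mathcal F_{t-1}\big]\ge c_1$$
for every unit vector $v$. Since $\sum\alpha_t^2<\infty$, the running averages of the associated bounded martingale differences vanish. Almost surely, then, $\liminf v^\top\hat\Phi^{xx}_tv\ge c_1$ for a countable dense set of $v$. A finite net shows that $\hat\Phi_t^{xx}\succeq c_1I/2$ at all large times with $\|\hat\Phi_t\|\le h$.

Consider a path on which $\sum_{t\le T}\|x_t\|^2=O(T)$ along a sequence $T\to\infty$. The strong law for $\eta_t$ gives the same bound for $z_t$. For $\phi_t=\operatorname{tr}\hat\Phi_t$, summation by parts in (2) gives
$$\sum_{t\le T}\phi_t\le\frac{\phi_0}{\alpha_0}+\sum_{t\le T}(1+\|x_t\|^2)+\sum_{t=1}^T\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)\phi_t.$$
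The coefficients in the last sum tend to zero, so $\sum_{t\le T}\phi_t=O(T)$ along the sequence. Also $|\hat{\mathcal J}_t|\le C(1+\phi_t)$. Hence, for some integer $h$ and all large $T$ in the sequence, at least half of the times up to $T$ are $h$-calm.

Since $a_0p<1$, the conditional probabilities in (13) have infinite sum on this path. Apply the conditional Borel–Cantelli lemma on residue classes modulo $n_2+1$, for each integer $h$. Outside a null set, $\mathcal E_t$ occurs infinitely often, so $\mathcal D$ occurs by Lévy's zero–one law. This contradicts the bound $O(T)$, and such paths have probability zero. $\square$

*Remark 2.* In part 3, the averages of both the cost and the risk sample $\varphi(x_t)$ diverge. The sequence $X_t$ converges with probability zero, because convergence would give bounded averages by Lemma 1. Thus [1, Theorem 2] and the claim in [1] that all iterates converge are false as stated. The proof there applies the fixed-policy limit of the critic to a moving policy without first bounding the coupled iterates.

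Next, we show that positive failure probability can accompany any convex body of stable matrices that is unstable under switching.

**Theorem 2.** *Let $\mathcal M\subset\mathbb R^{n\times n}$ be a convex body of stable matrices, and let $1\le\lambda_0<\hat\rho(\mathcal M)$. There are an input dimension $m$, matrices $A,B$, a convex body $\mathcal X$ with $\mathcal M_{\mathcal X}=\mathcal M$, and $\lambda>\lambda_0$ such that:*

1. *For every standard noise, there are $Q,R,\bar\iota$ that make the instance regular.*
2. *For all noise laws, weights and stepsizes satisfying Assumptions 1 and 3, and all risk budgets and initial values, $\mathbb P(\|x_t\|^{1/t}\to\lambda)>0$.*

*Proof:* *Step 1: a periodic orbit.* By the Berger–Wang theorem, some product $\Pi=M_{N-1}\cdots M_0$ has $\rho(\Pi)>\lambda_0^N$. Perturb the factors to invertible interior points of $\mathcal M$. Varying $M_0$ then moves $\Pi$ over an open set. We may therefore assume that its eigenvalues are distinct, with arguments in $\pi\mathbb Q$. After repeating the word, $\Pi$ is diagonalizable with positive eigenvalues, $N\ge8$, and $4\mid N$.

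Let $\lambda^N=\rho(\Pi)$, let $y_0$ be a corresponding eigenvector, and set $\lambda y_{j+1}=M_jy_j$, with indices modulo $N$. Call $j$ *low* if $j\equiv0,1\pmod4$ and *high* otherwise. Put
$$d_j=\lambda^2\chi_j^2(y_{j+2}^\top y_j)^2-(y_{j+1}^\top y_j)^2,$$
where $\chi_j=12$ for low $j$ and $\chi_j=-2$ for high $j$.

Replacing $M_j$ by $T_{j+1}M_jT_j^{-1}$, with each $T_j$ near $I$, perturbs the $y_j$ independently and conjugates $\Pi$. We may thus assume that every $d_j$ is nonzero and that $y_0,y_1$ are linearly independent. Here $n\ge2$ because $\hat\rho(\mathcal M)>1$. Set $s_0=1$ and $s_{j+1}=s_j\operatorname{sign}d_j$. Doubling $N$ makes these signs periodic.

*Step 2: the plant and the policy set.* Define a symmetric $N\times N$ matrix $g$ by
$$(g_{jj},\,g_{j,j+1},\,g_{j,j+2})=\begin{cases}(10,\ -1-s_j,\ 11),&j\text{ low},\\(100,\ -1+s_j,\ -3),&j\text{ high}.\end{cases}$$
All entries not determined by symmetry are zero. For low $j$, the block on $\{j,j+2\}$ exceeds $8I$. The entries outside these blocks have absolute row sums at most $7$. Hence $g\succ0$, and $g_{ij}=f_i^\top f_j$ for some $f_j\in\mathbb R^N$.

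The entry $g_{j,j+2}$ is the strict maximum of a low row and the strict minimum of a high row. More precisely,
$$s_j(1+g_{j,j+1})(g'-g_{j,j+2})\ge1\quad\text{for }g'\in\{0\}\cup\{g_{ji}:i\ne j+2\}.\tag{14}$$

Choose a nonzero interior point $M_*$ of $\mathcal M$ and solve $P=I+M_*^\top PM_*$. Take $c_*>0$ such that $Q_*=I-c_*M_*^\top P^2M_*\succ0$. With $m=n(N+1)$ and a large $L$, set
$$A=(I+c_*P)M_*,\qquad B=[LI_n,0],\qquad F_j=\begin{bmatrix}(A-M_j)/L\\f_j\otimes I_n\end{bmatrix}.$$
Let $\mathcal B$ be the unit ball. Let $\mathcal K$ be the convex hull of the $F_j$ and the matrices
$$\frac1L\begin{bmatrix}A-M\\K'\end{bmatrix},\qquad M\in\mathcal M,\quad\|K'\|\le1.\tag{15}$$
Then $\mathcal X=\mathcal K\times\mathcal B$ has $\mathcal M_{\mathcal X}=\mathcal M$.

The gain $K^*$ given by $(M,K')=(M_*,0)$ is interior to $\mathcal K$. Lemma 3 applies with $R=(L^2/c_*)I$, since a gain with $A-BK=0$ has smaller covariance. This proves part 1.

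Condition (R1) holds with $\kappa$ independent of $L$. Fix $\theta$ from Lemma 4 with $h=3$. As $L\to\infty$, we have $F_i^\top F_j\to g_{ij}I$, and the matrices (15) tend uniformly to zero. The left side of (R2) tends to $|d_j|>0$. By (14), the left side of (R3) tends uniformly to a value at least $\theta$ at every generator of $\mathcal K$ other than $F_{j+2}$.

The left side of (R3) is affine in $K$ and its right side is convex, so checking generators suffices. We therefore have a runaway for all large $L$.

*Step 3: entering the runaway.* Split $z$ into the state, the first $n$ inputs and the remaining inputs. Let $e$ be the unit vector along $f_0\otimes y_0$. Choose a unit vector $v\perp y_0$ with $v^\top y_1\ne0$. For small $\varsigma\in(0,1/3)$, the points
$$\begin{gathered}
\bar z_0=\bar z_1=(0,0,e),\qquad\bar z_2=(0,v/L,e/2),\\
\bar z_3=\big(v,(y_0-Av)/L,-\varsigma f_{-1}\otimes v\big),\qquad\bar z_4=\zeta_0,\qquad\bar z_5=\lambda\zeta_1
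\end{gathered}$$
form a trajectory of the noiseless plant. Each input is conditionally a nondegenerate Gaussian, and $w_t$ lies in a fixed bounded set with positive probability. So, for every $r$, there is positive probability that $\|z_i-r\bar z_i\|\le C$ for all $i\le5$, with $C$ independent of $r$.

Put $\bar d_i=(\bar z_{i+2}^\top\bar z_i)^2-(\bar z_{i+1}^\top\bar z_i)^2$. As $\varsigma\to0$ and $L\to\infty$, the numbers $\bar d_0,\dots,\bar d_3$ tend to
$$-\tfrac34,\qquad-\tfrac14,\qquad\tfrac52\|y_0\|^2,\qquad\lambda^2(v^\top y_1)^2.$$
Fix $\varsigma$ so that these signs persist for all large $L$. On the event above, let $r\to\infty$. Since $\bar z_0=\bar z_1$ and $R\succ0$, we have $\delta_0\asymp r^2$. The cost terms are $O(r^4)$, so (1) gives successively
$$\delta_{i+1}=\alpha_ir^4\delta_i(\bar d_i+o(1)),\qquad0\le i\le3.$$
In particular, $\delta_3\asymp r^{14}$ and $\delta_4\asymp r^{18}$ are positive. Also,
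$$\hat\Phi_4=\alpha_3r^2[\operatorname{diag}(vv^\top,0)+o(1)].$$
Thus (C2) and the second case of (C3) hold at $t=4$.

It remains to show that $K_5=F_1$. Divide the gain block of the step subtracted from $X_4$ by $\beta_4\alpha_3^2\delta_3r^4$, which tends to infinity. Let $r\to\infty$ and then $L\to\infty$. The lower block of $K_4$ has the form $f\otimes I_n$ with $f\in\operatorname{conv}\{0,f_0,\dots,f_{N-1}\}$. Uniformly in $K_4$, the inner product of the normalized step with $F_i$ approaches
$$\varsigma(1+\varsigma f^\top f_{-1})\,g_{-1,i},$$
and its inner product with each matrix (15) approaches zero.

The prefactor is at least $\varsigma(1-3\varsigma)>0$. Row $-1$ is high, with unique minimum $-3$ at $i=1$. Fix $L$ large, and then take $r$ large. The projection inequality used in Lemma 4 gives $K_5=F_1$, whatever $K_4$ is. Hence (C1) holds, and Lemma 4 completes the proof. $\square$

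*Remark 3.* The growth rate cannot be improved. Since $\|\xi_t\|=O(t)$ a.s., every policy sequence in $\mathcal X$ satisfies $\limsup\|x_t\|^{1/t}\le\max\{1,\hat\rho(\mathcal M_{\mathcal X})\}$. The construction adds inputs that do not act on the state, which (7) does not need. We do not claim that every plant with $\hat\rho(\mathcal M_{\mathcal X})>1$ fails.

Finally, we prove the converse bounds. Let $\Theta_X^\mu$ be the critic parameter of the true action-value function, and let $\Phi_X$ be the stationary mean of $\bar x\bar x^\top$. Put $\bar\mu_t=1+\max_{i\le t}\mu_i$.

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose the noise has a density and $\mathbb E\|w_t\|^p<\infty$ for some $p\in(4/a,8]$. Let $\mathcal G$ be the event that both of the following hold.*

1. *$\sup_T\frac1T\sum_{t<T}\|x_t\|^4<\infty$, $\sup_t\|\vartheta_t\|/\bar\mu_t<\infty$, and $X_{t+1}-X_t\to0$.*
2. *If $\{\mu_t\}$ is bounded, then*
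$$(\vartheta_t,\hat{\mathcal L}_t,\hat{\mathcal J}_t,\hat\Phi_t)-\big(\Theta^{\mu_t}_{X_t},\mathcal L(X_t,\mu_t),\mathcal J_c(X_t),\Phi_{X_t}\big)\to0.$$

*Then $\mathbb P(\mathcal G)\ge1-Ct_0^{1-ap/4}$, with $C$ independent of $t_0$. If $\hat\rho(\mathcal M_{\mathcal X})<1$, then $\mathbb P(\mathcal G)=1$.*

Bounding a fast iterate by the running maximum of a slow one is also the approach of [11].

*Proof:* *Step 1: noise estimates.* With $d_0,\rho_0$ from Lemma 1, define
$$\tau=\inf\{t:\|B(K_{t+1}-K_t)\|>d_0\},\qquad Y_t=\sum_{i\le t}\rho_0^{t-i}(1+\|\xi_i\|)^4.$$
Then $\tau$ is a stopping time, and $(1+\|z_t\|)^4\le CY_t\le CY_{t+1}$ for $t\le\tau$. Put $q=p/4\in(1,2]$, so that $\sup_t\mathbb EY_t^q<\infty$.

Suppose $Z_t$ is $\mathcal F_{t+1}$-measurable and $\|Z_t\|\le CY_{t+1}$. By Burkholder's inequality, the series
$$\sum_t\alpha_t\big(Z_t-\mathbb E[Z_t\mid\mathcal F_t]\big)\tag{16}$$
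converges a.s., and the supremum of its partial sums has $q$th moment at most $C\sum\alpha_t^q\le Ct_0^{1-aq}$. The same bound holds for $\mathbb E\sum(\alpha_tY_{t+1})^q$.

Apply this to $Z_t=(1+\|\xi_{t+1}\|)^4$ and to $Z_t=\mathbf 1_{\{t<\tau\}}\Delta_t\Delta_t^\top$. Fix a small $\epsilon>0$. Almost surely there is $t_1$ from which on all interval sums of both series have norm at most $\epsilon^2$, and $\alpha_tY_{t+1}\le\epsilon^2$. With probability at least $1-C\epsilon^{-2q}t_0^{1-aq}$, we may take $t_1=0$.

Partition $[t_1,\infty)$ into blocks $\mathcal I=[s,s')$ with $\epsilon\le\sum_{\mathcal I}\alpha_t\le2\epsilon$. The recursion for $Y_t$ and monotonicity of $\alpha_t$ give
$$(1-\rho_0)\sum_{\mathcal I}\alpha_tY_{t+1}\le\alpha_sY_{s+1}+\sum_{\mathcal I}\alpha_t(1+\|\xi_{t+1}\|)^4\le C\epsilon.\tag{17}$$

*Step 2: contraction of the critic.* Let $s'\le\tau$. Given $\mathcal F_t$, the vector $z_{t+1}$ is an affine image of $\xi_{t+1}$. The linear part of this map and its inverse are bounded. Its conditional mean $m_t$ satisfies $\|m_t\|\le C(1+\|z_t\|)$.

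Since $\xi_{t+1}$ has a density, no nonconstant polynomial in it has zero variance. For fixed $\vartheta=(\operatorname{svec}\Upsilon,\ell)$, it follows that
$$\operatorname{Var}(\vartheta^\top\psi_{t+1}\mid\mathcal F_t)\ge c\big(\|\Upsilon\|^2+\|\Upsilon m_t+\ell\|^2\big)\ge c\|\vartheta\|^2/Y_t.$$
Cauchy–Schwarz and (17) give $\sum_{\mathcal I}\alpha_t/Y_t\ge c\epsilon$. Therefore $\sum_{\mathcal I}\alpha_t\Delta_t\Delta_t^\top\succeq(c\epsilon-\epsilon^2)I$.

For $\Xi=\sum_{\mathcal I}\alpha_t\psi_t\Delta_t^\top$, we use a pathwise version of the identity in the proof of [1, Theorem 1]:
$$\Xi+\Xi^\top=-\sum_{\mathcal I}\alpha_t\Delta_t\Delta_t^\top+\sum_{\mathcal I}\alpha_t\big(\psi_{t+1}\psi_{t+1}^\top-\psi_t\psi_t^\top\big).$$
The last sum is $O(\epsilon^2)$, by summation by parts and $\alpha_t-\alpha_{t+1}\le C\alpha_t^2$. Also $\|\Xi\|\le C\epsilon$. These constants do not depend on $\epsilon$ or $t_0$. Hence $\|I+\Xi\|\le1-c\epsilon$ for small $\epsilon$.

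For any vector $\Theta$, define
$$G_{\mathcal I}(\Theta)=\max_{s\le j\le s'}\Big\|\sum_{s\le t<j}\alpha_t\psi_t\big(c_{\mu_t}(z_t)-\hat{\mathcal L}_t+\Delta_t^\top\Theta\big)\Big\|.$$
Sum the critic recursion and use (17). For a sufficiently small $\epsilon$, now fixed, this gives successively
$$\begin{aligned}
\max_{s\le t\le s'}\|\vartheta_t-\vartheta_s\|&\le C\epsilon\|\vartheta_s-\Theta\|+CG_{\mathcal I}(\Theta),\\
\|\vartheta_{s'}-\Theta\|&\le(1-c\epsilon)\|\vartheta_s-\Theta\|+CG_{\mathcal I}(\Theta).
\end{aligned}\tag{18}$$
The first bound also holds on an initial segment of a block ending no later than $\tau$.

*Step 3: stability.* Over a block, each running average in (2) discounts its initial value by a factor at most $e^{-\epsilon}$. By (17), for $t\le\tau$,
$$\|\hat\Phi_t\|+|\hat{\mathcal J}_t|\le C,\qquad|\hat{\mathcal L}_t|\le C\bar\mu_t,\qquad\bar\mu_t\le C(t+t_0)^{1/2}.$$
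Taking $\Theta=0$ in (18) gives $\|\vartheta_t\|\le C\bar\mu_t$. Therefore
$$\|X_{t+1}-X_t\|\le C(t+t_0)^{1/2-a'},\qquad t\le\tau.\tag{19}$$

These constants may depend on the path up to $t_1$. If $t_1=0$, they are deterministic and independent of $t_0$, so (19) forces $\tau=\infty$ for large $t_0$. Smaller $t_0$ are covered by enlarging the constant in the theorem. If $\hat\rho(\mathcal M_{\mathcal X})<1$, then $\tau=\infty$ always. On $\{\tau=\infty\}$, part 1 follows from these bounds and the strong law for $(1+\|\xi_t\|)^4$.

*Step 4: tracking.* Let $\mathsf P_X$ be the transition operator of $z$ under $X$. For a quadratic polynomial $f$ with stationary mean $\bar f_X$, the series $\sum_{j\ge0}(\mathsf P_X^jf-\bar f_X)$ converges coefficientwise, uniformly on $\mathcal X$. Write its sum as $\psi^\top\Theta_X^f$ plus a constant. For $f=c_\mu$, this parameter is $\Theta_X^\mu$. Both $\bar f_X$ and $\Theta_X^f$ are continuous in $X$, and
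$$f(z_t)-\bar f_{X_{t+1}}+\Delta_t^\top\Theta^f_{X_{t+1}}\tag{20}$$
has zero conditional mean given $\mathcal F_t$.

Take for $f$ the polynomials $c_{\mu_t}$, $\varphi$ and the entries of $\bar x\bar x^\top$. Apply (16) to (20) and to its product with $\psi_t$, each multiplied by $\mathbf 1_{\{t<\tau,\ \mu_t\le j\}}$, for every integer $j$.

Suppose $\tau=\infty$ and $\mu_t$ is bounded. Since $\beta_t,\gamma_t=o(\alpha_t)$, both $X_t$ and $\mu_t$ change by $o(1)$ over a block. By (17), freezing them in $\bar f$ and $\Theta^f$ changes the block sums by $o(1)$. Partial block sums of $\alpha_t\Delta_t$ are also $o(1)$, by summation by parts. Hence so are those of $\alpha_t(f(z_t)-\bar f)$.

Another summation by parts shows that the error of each running average contracts by $e^{-\epsilon}$ per block, up to $o(1)$, and grows by at most $o(1)$ within a block. These errors therefore vanish. It follows that $G_{\mathcal I}(\Theta_{X_s}^{\mu_s})\to0$, and (18) proves part 2. $\square$

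*Remark 4.* Theorem 3 concerns stability and tracking. It does not assert that $(X_t,\mu_t)$ converges to the optimum. Our results do not decide the boundary cases $p=4/a$ and $\hat\rho=1$, or whether the divergence in part 3 of Theorem 1 is exponential almost surely.

## VI. EXAMPLES

Take the plant (7), the exponents $(a,a',a'')=(0.6,0.8,1)$, and multivariate Student noise scaled so that $W=I$. The moment threshold is $20/3$. With six degrees of freedom, the average cost is infinite almost surely for every $t_0$. With seven degrees of freedom, or with Gaussian noise, the probability of stability tends to one as $t_0\to\infty$ but never equals one.

A larger stability margin does not restore an almost sure guarantee. Consider the classical space of nilpotent matrices (see [17])
$$N(s,s')=\begin{bmatrix}0&s&0\\s'&0&s\\0&-s'&0\end{bmatrix},\qquad N(s,0)N(0,s)=s^2\operatorname{diag}(1,-1,0).$$
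Fix $\epsilon\in(0,1)$, and let $\mathcal M$ be a small closed neighborhood of the segment joining $N(2/\epsilon,0)$ and $N(0,2/\epsilon)$. Every member has spectral radius at most $\epsilon$, while $\hat\rho(\mathcal M)\ge2/\epsilon$. Theorem 2 gives a regular three-state instance with Gaussian noise and this closed-loop set. Its state grows faster than $\epsilon^{-t}$ with positive probability.

## VII. CONCLUSION

Projection onto stabilizing policies and vanishing power-law stepsizes do not ensure that the actor–critic algorithm for RC-LQR keeps the plant stable. Below the moment threshold $4/a$, the average cost can be infinite almost surely. Above it, for noise with a density, stability holds with high probability. A joint spectral radius below one makes this guarantee almost sure, while every convex body of stable matrices with joint spectral radius above one admits a counterexample. By Lemma 1, a sufficiently small cap on each actor increment prevents the plant instability altogether.
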